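# Universal Polar Compression by Counting Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that one polar storage set compresses every Bernoulli source of entropy at most $R$, at rate $R$, with error probability $O(2^{-n^\beta})$ for any $\beta<1/2$ and complexity $O(n\log n)$. These are the guarantees of Abbe's universal polar compression theorem. One change is made to his scheme: the checker, stored to tell the decoder which model to use, is the Hamming weight of the data instead of its last bit. The analysis of a mismatched decoder then reduces to a sum of $n+1$ matched error probabilities.

In a second part, the same guarantees are obtained with a linear compressor. The rate and error bounds are also proved for the unchanged scheme, with its decoder taken as literally defined.

## I. Introduction

Arıkan's polar codes [1] reach capacity with an explicit matrix and $O(n\log n)$ encoding and decoding. Their error probability is roughly $2^{-\sqrt n}$ [2], and they also compress memoryless sources down to the entropy [3]. The source distribution enters both the choice of the stored components and the decoder. Abbe [4, Theorem 3] stated that, for binary sources, an upper bound on the entropy is enough for both purposes.

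Several related settings have been studied since. In [5] the distribution is known to the decoder, and in [6] the decoding metric is fixed while the information set depends on the channel. In [7], polar codes are combined with estimation and a shared seed for covert compression of an unknown Bernoulli source.

Here we return to the setting of [4], where the rate is fixed and neither side knows the source.

### A. Source polarization

Throughout, $n$ is a power of 2, logarithms are in base 2, and $h$ is the binary entropy function. For $x\in\mathbb F_2^n$, let $|x|$ be its Hamming weight, $x[\mathcal S]$ its restriction to $\mathcal S\subseteq[n]$, and $x^i=(x_1,\dots,x_i)$. Put

$$P_r(x)=r^{|x|}(1-r)^{n-|x|},\qquad G_n=\begin{bmatrix}1&0\\1&1\end{bmatrix}^{\otimes\log n}.$$

We always write $u=xG_n$ and $U=XG_n$. Note that $G_n^{-1}=G_n$. Let $H_i(r)=H(U_i\mid U^{i-1})$ when $X\sim P_r$, and define the storage set

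$$\mathcal S_{\delta,n}(r)=\{i\in[n]:H_i(r)\ge\delta\}.$$

**Definition 1** (Successive cancellation, `sc`).
Inputs: $r\in[0,1]$, $\mathcal S\subseteq[n]$ and $u[\mathcal S]$.

1. For $i=1,\dots,n$, set $\hat u_i=u_i$ if $i\in\mathcal S$. Otherwise let $\hat u_i$ be the bit $b$ maximizing $P_r\{U^{i-1}=\hat u^{i-1},\,U_i=b\}$, with ties resolved to 0.
2. Output $\mathtt{sc}(r,u[\mathcal S])=\hat uG_n$.

The following standard facts about a known source are the only results on polar codes that we assume.

**Theorem 1** ([1]–[3]).

*(a) For fixed $p\in[0,1]$ and $\alpha\in(0,1/2)$, and $\delta=2^{-n^\alpha}$, we have $|\mathcal S_{\delta,n}(p)|\le nh(p)+o(n)$.*

*(b) Multiplying by $G_n$, and running* `sc` *for any $r$ and $\mathcal S$, each take $O(n\log n)$ arithmetic operations.*

Part (a) is [3, Theorem 2], combined with the bound $H\le\log(1+Z)$ of the same paper between conditional entropy and the Bhattacharyya parameter. The bit reversal used there only permutes the i.i.d. source symbols.

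### B. Goals

Let $h(p)=R$ with $p\le 1/2$. The scheme of [4] stores $u[\mathcal S_{\delta,n}(p)]$ and the checker $u_n$. It decodes with the parameters $p$ and $1-p$, and keeps the output that agrees with the checker.

Its proof must therefore control a decoder that uses the wrong parameter. To do so, [4, Lemma 4] joins the two distributions by a path of small convolutions and argues, by continuity and compactness, that the decisions do not change along the path. One step infers from a small $H(U_i\mid U^{i-1})$ that $U_i$ is nearly determined by every value of the past. This inference fails: for $n=2$ we have $H_2(r)\to0$ as $r\to0$, yet $U_2$ is uniform given $U_1=1$.

A criterion that would give the required robustness appears in [8, Theorem 1], but it cannot hold in the generality stated. Take a design channel that chooses evenly between crossover probabilities $0.01$ and $0.49$ and reveals its choice, and a true channel that uses $0.25$ in both cases. The criterion is met, although the capacities are about $0.46$ and $0.19$ respectively.

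Our goal is a proof that needs no such robustness statement. The ingredients are classical. Describing a word by its weight and then by further data is the principle of enumerative coding [9]. Caire, Shamai and Verdú [10] store an estimated source model next to an LDPC syndrome. Bounding every likelihood by the maximal one is standard in universal coding [11]. What makes these ideas fit a fixed polar storage set is the nesting property observed in [4], which we reprove below.

## II. Results

Theorem 2 in Section III gives the rate, error probability and complexity stated in [4, Theorem 3], for the same sources and the same storage set. Its checker has $\lceil\log(n+1)\rceil$ bits. Its error bound is explicit and uniform over the sources.

Section IV contains two complements, neither of which is needed for Theorem 2. Theorem 3 gives the same guarantees with a linear compressor, and so yields the channel coding consequence noted in [4]. Theorem 4 treats the original one-bit checker.

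The scope of Theorem 4 requires care. The decoder `polar-dec` defined in [4] conditions each decision on all stored components, including later ones. The complexity quoted for it is that of `sc`, which conditions only on earlier ones. Theorem 4 proves the rate and error claims for the decoder as defined. We do not prove that this decoder runs in time $O(n\log n)$, nor that `sc` with the fixed parameter $p$ is reliable on less noisy sources. We obtain all three guarantees together only with a modified checker.

## III. Universality in polarization

Fix $R\in[0,1]$ and $0<\beta<\alpha<1/2$. Let $p\le1/2$ satisfy $h(p)=R$, and put

$$\delta=2^{-n^\alpha},\qquad \mathcal S=\mathcal S_{\delta,n}(p),\qquad D=[0,p]\cup[1-p,1].$$

Thus $D$ is the set of parameters of entropy at most $R$.

### A. Matched decoding

The first lemma and its proof are the binary case of [4, Lemma 3].

**Lemma 1.** *For every $r\in D$ and $i\in[n]$, we have $H_i(r)\le H_i(p)$.*

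*Proof.* Since $p$ lies between $r$ and $1-r$, we can write $p=(1-s)r+s(1-r)$ with $s\in[0,1]$. Take independent $X\sim P_r$ and $Z\sim P_s$. Then $X\oplus Z\sim P_p$, and its transform $V=U\oplus ZG_n$ satisfies

$$H_i(p)=H(V_i\mid V^{i-1})\ge H(V_i\mid V^{i-1},Z)=H_i(r).\qquad\blacksquare$$

Let $E_r=\{x:\mathtt{sc}(r,u[\mathcal S])\ne x\}$ be the set of words on which the decoder with parameter $r$ fails. We bound its probability by the usual first-error argument [1].

**Lemma 2.** *For every $r\in D$, we have $P_r(E_r)\le n\delta$.*

*Proof.* For $x$ with $P_r(x)>0$, define

$$L(x)=\sum_{i\notin\mathcal S}\log\frac1{P_r\{U_i=u_i\mid U^{i-1}=u^{i-1}\}}.$$

Every term is nonnegative. If $x\in E_r$, the first wrong decision is made from a correct past, so the true bit has conditional probability at most $1/2$. Hence $L\ge1$ on $E_r$. By Markov's inequality, Lemma 1 and the definition of $\mathcal S$,

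$$P_r(E_r)\le\mathbb E_rL=\sum_{i\notin\mathcal S}H_i(r)\le n\delta.\qquad\blacksquare$$

### B. Results for binary sources

For $w\in\{0,\dots,n\}$, let $r_w$ maximize $r^w(1-r)^{n-w}$ over $r\in D$. This function is unimodal with peak at $w/n$. So we take $r_w=w/n$ if $w/n\in D$, and otherwise $r_w=p$ for $w\le n/2$ and $r_w=1-p$ for $w>n/2$.

**Definition 2** (Universal polar compression with a weight checker).

- Compression: compute $u=xG_n$, and store $u[\mathcal S]$ and $w=|x|$.
- Reconstruction: output $\mathtt{sc}(r_w,u[\mathcal S])$.

**Theorem 2** (Universal polar compression). *This algorithm stores at most $nR+o(n)$ bits, and its compression and reconstruction take $O(n\log n)$ operations. For every i.i.d. Bernoulli source of entropy at most $R$, its error probability is at most*

$$n(n+1)\,2^{-n^\alpha}=O(2^{-n^\beta}).$$

*Proof.* The algorithm stores $|\mathcal S|+\lceil\log(n+1)\rceil$ bits and calls `sc` once, so Theorem 1 gives the rate and the complexity.

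Let $q\in D$ be the source parameter. By the choice of $r_w$, every word $x$ of weight $w$ satisfies $P_q(x)\le P_{r_w}(x)$. The error probability is therefore

$$\sum_{w=0}^n\ \sum_{\substack{x\in E_{r_w}\\ |x|=w}}P_q(x)\ \le\ \sum_{w=0}^nP_{r_w}(E_{r_w})\ \le\ (n+1)\,n\delta,$$

where the last step is Lemma 2. $\blacksquare$

## IV. Other checkers

In this section $0<R<1$. For $R=0$ the bit $u_n=x_n$ identifies the data, and for $R=1$ every component is stored.

### A. Linear checkers

The weight is not a linear function over $\mathbb F_2$. To keep the compressor linear, we follow a suggestion of [4, Section VI] and learn the source from $o(n)$ additional components of $u$.

Let $m$ be the largest power of 2 not exceeding $n/\log n$, and let $\mathcal T$ consist of the last $m$ indices. Since $G_n=G_{n/m}\otimes G_m$ is block lower triangular, $u[\mathcal T]=x[\mathcal T]G_m$. Fix $\gamma\in(\beta,\alpha)$ and put

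$$\varepsilon=n^{(\gamma-1)/2},\qquad \rho(t)=\min\{p,(\sqrt t+\varepsilon)^2\}.$$

**Definition 3** (Universal polar compression with linear checkers).

- Compression: store $u[\mathcal S\cup\mathcal T]$.
- Reconstruction: compute the fraction $t$ of ones in $x[\mathcal T]=u[\mathcal T]G_m$. Set $r=\rho(t)$ if $t\le1/2$, and $r=1-\rho(1-t)$ otherwise. Output $\mathtt{sc}(r,u[\mathcal S])$.

**Theorem 3.** *This algorithm stores at most $nR+o(n)$ bits, has complexity $O(n\log n)$, and has error probability $O(2^{-n^\beta})$ uniformly over the source parameter $q\in D$.*

*Proof.* The rate and the complexity follow from Theorem 1. Assume $q\le p$; the other case is the same with 0 and 1 exchanged. Call a value $t$ *good* if $|\sqrt t-\sqrt q|\le\varepsilon$.

By the method of types, a given value $t$ occurs with probability at most $e^{-mK}$, where $K$ is the divergence of Bernoulli$(t)$ from Bernoulli$(q)$ in nats. With $B=\sqrt{tq}+\sqrt{(1-t)(1-q)}$, Jensen's inequality gives

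$$K\ge-2\ln B\ge2(1-B)\ge(\sqrt t-\sqrt q)^2.$$

So each value that is not good has probability at most $e^{-m\varepsilon^2}$.

Now fix a good $t$, and take $n$ large enough that $(\sqrt p+\varepsilon)^2<1/2$. Then $t<1/2$, so $r=\rho(t)\in(0,p]$ and $\sqrt q\le\sqrt r\le\sqrt q+2\varepsilon$. It follows that $0\le r-q\le4\varepsilon\sqrt r$. By Cauchy–Schwarz and Lemma 2,

$$P_q(E_r)^2\le P_r(E_r)\sum_x\frac{P_q(x)^2}{P_r(x)}
=P_r(E_r)\left(1+\frac{(r-q)^2}{r(1-r)}\right)^n\le n\delta\,e^{32n\varepsilon^2}.$$

Summing over the $m+1$ values of $t$ bounds the error probability by

$$(m+1)\left(e^{-n^\gamma/(2\log n)}+\sqrt{n\delta}\;e^{16n^\gamma}\right).$$

This is $O(2^{-n^\beta})$, since $\beta<\gamma<\alpha$. $\blacksquare$

*Remark 1.* Use the kernel of this compressor as a channel code. Compressing the received word gives the compressed noise, from which the noise is reconstructed. Hence one code of rate at least $1-R-o(1)$, with one decoder, attains the same error and complexity bounds on every binary symmetric channel of capacity at least $1-R$.

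### B. The one-bit checker

**Definition 4** (The algorithm of [4]).

- Compression: store $u[\mathcal S]$ and $u_n=x_n$.
- Reconstruction: for $r=p$ and $r=1-p$, run `polar-dec`. That is, visit the indices outside $\mathcal S$ in increasing order, give each component its most likely value under $P_r$ given all of $u[\mathcal S]$ and the earlier decisions, and multiply the result by $G_n$. Output the candidate whose last bit is $u_n$, choosing at random in case of a tie.

The next proof adapts the monotonicity of maximum-likelihood decoding regions of linear codes, used for instance in [12].

**Theorem 4.** *This algorithm stores at most $nR+o(n)$ bits. For all large $n$ and every $q\in D$, its error probability is at most $n\delta=O(2^{-n^\beta})$.*

*Proof.* The rate follows from Theorem 1. Let $C=\{c:(cG_n)[\mathcal S]=0\}$ and $\theta=p/(1-p)<1$, and define

$$F(x)=\frac1{P_p\{X=x\mid U[\mathcal S]=u[\mathcal S]\}}=\sum_{c\in C}\ \prod_{j:\,c_j=1}\theta^{1-2x_j}.$$

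Then $F\ge1$, and $F$ is nondecreasing in each $x_j$. For $q\le p$, we can couple $P_q$ below $P_p$ coordinate by coordinate. Markov's inequality and the chain rule then give

$$P_q\{F\ge2\}\le\mathbb E_q\log F\le\mathbb E_p\log F=H_{P_p}(U\mid U[\mathcal S])\le\sum_{i\notin\mathcal S}H_i(p)\le n\delta.$$

It remains to show that $F(x)<2$ implies success on both $x$ and its complement $\bar x$. Success on $\bar x$ covers the case $q\ge1-p$.

Since $(1,\dots,1)G_n=(0,\dots,0,1)$, knowing $U^{n-1}$ amounts to knowing the pair $\{X,\bar X\}$. Under $P_p$, the word $X$ is the lighter of the two except with probability $e^{-\Omega(n)}$. By Fano's inequality, $H_n(p)<\delta$ for large $n$. Thus $n\notin\mathcal S$, and $x$ and $\bar x$ have the same $u[\mathcal S]$.

If $F(x)<2$, then $x$ has posterior probability above $1/2$ under $P_p$. Conditioning on further correct components can only increase this probability, so the run with parameter $p$ returns $x$. Since $P_{1-p}(\bar y)=P_p(y)$ for all $y$, the run with parameter $1-p$ likewise returns $\bar x$. The two candidates differ in their last bit, so the checker selects the right one, whether the data is $x$ or $\bar x$. $\blacksquare$

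## V. Discussion and extensions

### A. What the proof uses

Beyond polarization for a known source, Theorem 2 uses that conditioning reduces entropy, Markov's inequality, and the fact that there are $n+1$ weights. Infinite divisibility, the continuity argument along a path, and the typicality argument separating the two halves of $D$ are all unnecessary.

### B. Larger alphabets

Let $a$ be prime and let $D$ be a closed set of distributions on $\mathbb F_a$. Suppose that each $r\in D$ can be convolved with some distribution to give $p$. Lemmas 1 and 2 then hold with the same proofs, with entropies in bits and `sc` returning $\hat uG_n^{-1}$. Storing the type of the data, and decoding with its maximum-likelihood distribution in $D$, gives error probability at most $(n+1)^{a-1}n\delta$. The plain convolution order of [4] therefore suffices for reconstruction as well as for storage.

## References

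[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, pp. 3051–3073, 2009.

[2] E. Arıkan and E. Telatar, "On the rate of channel polarization," *Proc. IEEE ISIT*, pp. 1493–1495, 2009.

[3] E. Arıkan, "Source polarization," *Proc. IEEE ISIT*, 2010; arXiv:1001.3087.

[4] E. Abbe, "Universal polar coding and sparse recovery," arXiv:1012.0367, 2010.

[5] M. Ye and A. Barg, "Universal source polarization and an application to a multi-user problem," arXiv:1408.6824, 2014.

[6] M. Alsan, "Universal polar decoding with channel knowledge at the encoder," arXiv:1311.7590, 2013.

[7] R. A. Chou, M. R. Bloch and A. Yener, "Universal covertness for discrete memoryless sources," arXiv:1808.05612, 2018.

[8] M. Alsan, "Conditions for robustness of polar codes in the presence of channel mismatch," arXiv:1303.2379, 2013.

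[9] T. M. Cover, "Enumerative source encoding," *IEEE Trans. Inf. Theory*, vol. 19, no. 1, pp. 73–77, 1973.

[10] G. Caire, S. Shamai and S. Verdú, "Universal data compression with LDPC codes," *Proc. Int. Symp. Turbo Codes and Related Topics*, 2003.

[11] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, no. 3, pp. 175–186, 1987.

[12] G. Zémor, "Threshold effects in codes," in *Algebraic Coding*, Lecture Notes in Computer Science, vol. 781, Springer, 1994.
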